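# Cut While Connected: A Short Proof of the Approximation Guarantee for Demand-Robust Min-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golovin, Goyal and Ravi [5] gave a $(1+\sqrt2)$-approximation for demand-robust min-cut in undirected graphs, where each listed scenario has one terminal and its own inflation factor. Polishchuk and Sysikaski [9] showed that the same algorithm achieves factor 2. Both analyses rest on a laminar family of minimum cuts. We prove the factor 2 with no uncrossing, submodularity or Gomory-Hu tree.

The argument scans the expensive scenarios and deletes the recourse edges of each one whose terminal is still connected to the root. The deleted edges form a multiway cut, and counting them twice finishes the proof.

We also include a short proof of a 4-approximation for robust shortest path in the same model, adapted from [9], and apply the cut argument to the hitting-set and stochastic versions of min-cut.

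## 1 Introduction

In two-stage optimization, part of a solution is bought before the demand is known, and the rest is bought afterwards at a higher price. The demand-robust model of Dhamdhere *et al.* [3] measures such a plan by its cost in the worst scenario.

An instance of *robust min-cut* consists of an undirected graph $G=(V,E)$ with nonnegative edge costs $c$, a root $r$, and an explicit list of $k$ scenarios. Scenario $i$ has a terminal $t_i\ne r$ and an inflation factor $\sigma_i>0$. A solution consists of first stage edges $E_0$ and second stage edges $E_1,\dots,E_k$ such that, for every $i$, deleting $E_0\cup E_i$ separates $t_i$ from $r$. Its cost is

$$c(E_0)+\max_i\ \sigma_i\,c(E_i).$$

*Robust shortest path* has the same input and objective, but $E_0\cup E_i$ must contain a path from $t_i$ to $r$.

Dhamdhere *et al.* [3] obtained factors $O(\log n)$ and 16 for these two problems. Golovin, Goyal and Ravi [5] improved them to $1+\sqrt2$ and $7.1$. Their cut algorithm separates all expensive terminals in the first stage and leaves the others to the second. To bound the first stage, they delete the optimal first stage edges and uncross the minimum cuts of the remaining graph into a laminar family. They then charge the maximal sets of this family to the deleted edges.

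Polishchuk and Sysikaski [9], working with a common inflation factor, lowered the ratios to 2 and $3.39$. Their cut analysis keeps the laminar family and adds an induction over its maximal sets, with four classes of boundary edges at each step. The same ratios appear in the joint journal paper [4]. Later work on $k$-robust and multistage min-cut handles the corresponding step with Gomory-Hu trees [6, 7].

### 1.1 Our Contributions

Our main contribution is a simpler proof of the following theorem. It implies the min-cut theorem of [5] and matches the ratio of [9, 4].

**Theorem 1.1.** *Robust min-cut, as defined above, can be approximated within a factor of 2 in polynomial time.*

The algorithm is that of [5, 9]. The double count in our analysis is the one that Dahlhaus *et al.* [2] use for multiway cut, and a count of this kind also ends the proof in [5]. Scanning the scenarios of an optimal solution is in the spirit of the structural lemma of [3]. The new observation is that a scan which skips terminals already separated from the root produces a multiway cut. This removes both the laminarity lemma and the induction. The only outside fact we need is that minimum cuts can be computed in polynomial time.

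We also prove the shortest path theorem of [5], with a better constant.

**Theorem 1.2.** *If Steiner tree has a polynomial time $\gamma$-approximation, then robust shortest path, as defined above, has a polynomial time $(\gamma+2)$-approximation. In particular, it has a 4-approximation.*

This proof combines the argument of [9] with the ordering of terminals used in [5], which accommodates unequal inflation factors. We do not claim that it is simpler than [9] when the factors are equal. Section 4 gives two further uses of the cut argument.

Our comparisons of proofs are with [5, 6, 7, 9]. For [4] we rely on its abstract and on the account in [8].

## 2 Robust Min-Cut

On a tree, every minimal cut between a terminal and the root is a single edge, so each scenario can be served entirely in one stage. In a general graph, a solution may split a cut between the two stages. The algorithm below never does this, and we show that it loses at most a factor of 2.

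For a set $U$ of scenarios, let $\mathrm{mcut}(U)$ be the least cost of an edge set separating every $t_i$, $i\in U$, from $r$. It is found by one minimum cut computation after merging these terminals. We write $\mathrm{mcut}(i)$ for $\mathrm{mcut}(\{i\})$.

> **Algorithm for Robust Min-Cut**
>
> 1. Compute a minimum $r$-$t_i$ cut $M_i$ for each $i$. Renumber the scenarios so that $\sigma_i\,\mathrm{mcut}(i)$ is non-increasing.
> 2. For each $j=0,\dots,k$, form a solution as follows. Let $E_0$ be a minimum cut separating $t_1,\dots,t_j$ from $r$. Let $E_i=\emptyset$ for $1\le i\le j$, and $E_i=M_i$ for $i>j$.
> 3. Return the cheapest of these solutions.

All $k+1$ solutions are feasible, and at most $2k$ minimum cuts are computed. The version in [5] recomputes the second stage cuts in $G\setminus E_0$, which can only lower the cost.

**Proof of Theorem 1.1.** Let $E_0^*,\dots,E_k^*$ be an optimal solution and let $C=\max_i\sigma_i\,c(E_i^*)$. The set
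$$U=\{i:\sigma_i\,\mathrm{mcut}(i)>2C\}$$
has the form $\{1,\dots,j\}$, so the algorithm tries it. The resulting solution pays at most $2C$ in the second stage. Every $i\in U$ satisfies $\mathrm{mcut}(i)>2C/\sigma_i\ge 2c(E_i^*)$. By Lemma 2.1 below, the first stage therefore costs at most $2c(E_0^*)$. The total is at most $2(c(E_0^*)+C)$, which is twice the optimum. □

**Lemma 2.1.** *Let $E_0^*,\dots,E_k^*$ be any feasible solution, and let $U$ be a set of scenarios with $\mathrm{mcut}(i)\ge 2c(E_i^*)$ for all $i\in U$. Then $\mathrm{mcut}(U)\le 2c(E_0^*)$.*

*Proof.* Delete $E_0^*$ from $G$ and go through the scenarios of $U$ in any order. If $t_i$ is still connected to $r$, *pick* $i$ and delete $E_i^*$ as well, which separates $t_i$ from $r$. Let $I$ be the set of picked scenarios and $D$ the set of all deleted edges.

In $G\setminus D$, every terminal of $U$ is separated from $r$. The picked terminals are also separated from one another: when $i$ was picked, $t_i$ was connected to $r$ and the earlier picked terminals were not. Thus $r$ and the $t_i$, $i\in I$, lie in distinct components of $G\setminus D$.

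The edges of $G$ leaving the component of $r$ cost at least $\mathrm{mcut}(U)$. For $i\in I$, those leaving the component of $t_i$ cost at least $\mathrm{mcut}(i)$. All these edges belong to $D$, and an edge leaves at most two components. Hence

$$\mathrm{mcut}(U)+\sum_{i\in I}\mathrm{mcut}(i)\ \le\ 2c(D)\ \le\ 2c(E_0^*)+\sum_{i\in I}2c(E_i^*).\tag{2.1}$$

By hypothesis, the sum on the left is at least the sum on the right. □

## 3 Demand-Robust Shortest Path Problem

Let $\mathrm{dist}$ denote distance in $G$ with respect to $c$. We assume that every terminal is reachable from $r$, since otherwise there is no solution. For a vertex set $N$, let $\mathrm{St}(N)$ be the least cost of a tree containing $N$.

### 3.1 Algorithm

> **Algorithm for Robust Shortest Path**
>
> Renumber so that $\sigma_1\ge\dots\ge\sigma_k$. Let $\Theta$ be the set of numbers $\sigma_i\,\mathrm{dist}(t_i,u)$ with $1\le i\le k$ and $u\in\{r,t_1,\dots,t_k\}$. Run the following steps for each $\theta\in\Theta$ and return the cheapest solution.
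>
> 1. Start with $N=\{r\}$. For $i=1,\dots,k$, if $\sigma_i\,\mathrm{dist}(t_i,N)>\theta$, *pick* $i$ and add $t_i$ to $N$.
> 2. Let $E_0$ be a $\gamma$-approximate Steiner tree on $N$.
> 3. For each $i$, let $E_i$ be a shortest path from $t_i$ to $N$.

Every test in Step 1 compares $\theta$ with a member of $\Theta$, and $0\in\Theta$. So an arbitrary $\theta\ge0$ produces the same run as the largest member of $\Theta$ not exceeding it.

Fix an optimal solution $E_0^*,\dots,E_k^*$, and put $C=\max_i\sigma_i\,c(E_i^*)$ and $\alpha=\gamma+2$. We analyze the run with $\theta=\alpha C$.

**The First Stage Tree.** We bound $\mathrm{St}(N)$ using the edges that the optimal solution buys for the picked scenarios.

**Lemma 3.1.** $\mathrm{St}(N)\le\frac{\alpha}{\alpha-2}\,c(E_0^*)$.

*Proof.* Let $I$ be the set of picked scenarios. We may assume $I\ne\emptyset$, since otherwise $\mathrm{St}(N)=0$. For $i\in I$ and $u\in N\setminus\{t_i\}$ we have
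$$\mathrm{dist}(t_i,u)>\theta/\sigma_i\ge\alpha\,c(E_i^*).$$
If $u$ entered $N$ before $t_i$, the first inequality follows from the test for $i$. If $u=t_j$ entered later, it follows from the test for $j$ and $\sigma_j\le\sigma_i$.

Walk around an optimal Steiner tree on $N$, using each edge twice. Split this closed walk at the first visit to each vertex of $N$. The piece starting at $t_i$ ends at another vertex of $N$, so $\alpha\sum_{i\in I}c(E_i^*)\le 2\,\mathrm{St}(N)$. Also, $E_0^*\cup\bigcup_{i\in I}E_i^*$ connects $N$. Therefore
$$\mathrm{St}(N)\le c(E_0^*)+\sum_{i\in I}c(E_i^*)\le c(E_0^*)+\frac2\alpha\,\mathrm{St}(N),$$
and the lemma follows by rearranging. □

**Second Stage.** Each terminal either joined $N$ or was within distance $\theta/\sigma_i$ of it when examined. So $\sigma_i\,c(E_i)\le\alpha C$ for all $i$.

**Proof of Theorem 1.2.** Since $\gamma=\alpha-2$, Lemma 3.1 gives $c(E_0)\le\gamma\,\mathrm{St}(N)\le\alpha\,c(E_0^*)$. The total cost is thus at most $\alpha(c(E_0^*)+C)$.

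The classical spanning tree heuristic gives $\gamma=2$. Indeed, the walk in Lemma 3.1 shows that a minimum spanning tree of $N$ under $\mathrm{dist}$ costs at most $2\,\mathrm{St}(N)$, and its edges can be replaced by shortest paths. □

The $(\ln4+\varepsilon)$-approximation for Steiner tree [1] lowers the ratio from 4 to $3.39$.

## 4 Extensions to Hitting and Stochastic Versions

Neither result in this section is needed for Theorems 1.1 and 1.2.

### 4.1 Robust Hitting Cuts

In *robust hitting cut* [5], scenario $i$ specifies a nonempty set $T_i\subseteq V\setminus\{r\}$, and $E_0\cup E_i$ must separate at least one member of $T_i$ from $r$. In *restricted Steiner multicut*, we are given vertex sets with a common vertex and seek a cheapest edge set whose deletion leaves none of them inside one component. The next theorem improves the ratio $\rho+2$ of [5].

**Theorem 4.1.** *If restricted Steiner multicut has a polynomial time $\rho$-approximation on a class of undirected graphs, then robust hitting cut has a polynomial time $(\rho+1)$-approximation on that class.*

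*Proof.* Let $h_i$ be the least cost of separating some member of $T_i$ from $r$, and sort the scenarios by non-increasing $\sigma_ih_i$. For each initial segment, buy in the first stage a $\rho$-approximate Steiner multicut for the sets $T_i\cup\{r\}$ in that segment. Every other scenario buys a cut of cost $h_i$ in the second stage. Return the cheapest solution.

Fix an optimal solution $E_0^*,\dots,E_k^*$ with second stage cost $C$, and put $\alpha=\rho+1\ge2$. The segment $U=\{i:\sigma_ih_i>\alpha C\}$ has second stage cost at most $\alpha C$. Choose $t_i\in T_i$ separated from $r$ by $E_0^*\cup E_i^*$. For these terminals, $\mathrm{mcut}(i)\ge h_i>\alpha\,c(E_i^*)$ whenever $i\in U$.

Construct $I$ and $D$ as in Lemma 2.1, and let $x=\sum_{i\in I}c(E_i^*)$. Inequality (2.1) and the fact that $D$ separates the terminals of $U$ from $r$ give, respectively,
$$\mathrm{mcut}(U)\le 2c(E_0^*)-(\alpha-2)x,\qquad \mathrm{mcut}(U)\le c(E_0^*)+x.$$
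Adding $\alpha-2$ times the second inequality to the first yields $\rho\,\mathrm{mcut}(U)\le\alpha\,c(E_0^*)$. A cut separating every $t_i$, $i\in U$, from $r$ is feasible for the Steiner multicut instance. So the first stage costs at most $\alpha\,c(E_0^*)$, and the total is at most $\alpha(c(E_0^*)+C)$. □

### 4.2 Stochastic Min-Cut

*Stochastic min-cut* has the same input and feasible solutions as robust min-cut, together with a probability $p_i$ for each listed scenario. The objective is $c(E_0)+\sum_ip_i\sigma_i\,c(E_i)$.

A 4-approximation is given in [4]. As described in [8], it passes to a problem in which each scenario is served entirely in one stage, and treats that problem by linear programming. We use the same reduction and solve the reduced problem exactly.

**Theorem 4.2.** *Stochastic min-cut in undirected graphs, with an explicit list of single-terminal scenarios, has a polynomial time 2-approximation.*

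*Proof.* Add a vertex $s$ and, for each $i$, an edge $e_i=st_i$ of cost $p_i\sigma_i\,\mathrm{mcut}(i)$. Compute a minimum $s$-$r$ cut, and let $E_0$ be its edges in $G$. If $e_i$ is in the cut, let $E_i=M_i$. Otherwise $E_0$ already separates $t_i$ from $r$ in $G$, and we let $E_i=\emptyset$. This solution is feasible and costs exactly as much as the cut.

Given an optimal solution $E_0^*,\dots,E_k^*$, let $U=\{i:\mathrm{mcut}(i)\ge2c(E_i^*)\}$. A minimum cut for $U$ in $G$, together with the edges $e_i$ for $i\notin U$, separates $s$ from $r$. By Lemma 2.1 and the definition of $U$, these edges cost at most $2c(E_0^*)+2\sum_{i\notin U}p_i\sigma_i\,c(E_i^*)$. This is at most twice the optimum. □

## 5 Conclusion

The factor 2 for robust min-cut follows from inequality (2.1), which holds for every feasible solution, however its cuts cross. The constant in Lemma 2.1 cannot be lowered. To see this, join a single terminal to the root by two parallel unit edges and buy one in each stage. It would be interesting to know whether an algorithm that splits cuts between the stages can achieve a ratio below 2.
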